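# A nearly tight formulation for the graph partition problem on graphs excluding a minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended graph formulation of Chopra and Shim for the graph partition problem is tight on trees. We show that a constant number of Sherali–Adams rounds reduces its integrality gap to at most $1+\varepsilon$ on all graphs excluding a fixed minor, and in particular on planar graphs. The result is for nonnegative edge weights and nonnegative node costs. It holds for any fixed number of subsets. It also holds for an unbounded number of subsets if each node has only boundedly many subsets cheaper than its most expensive one, as in multiway cut. The formulation has polynomial size and does not depend on the weights or costs. Conversely, on a class of graphs that excludes no minor, the worst-case gap with three subsets is at least $7/6$ after any constant number of rounds.

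**Keywords**—integer programming; extended formulation; graph partition problem; multiway cut; Sherali–Adams hierarchy; graph minors

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and let $K=\{1,\dots,k\}$. A partition of $V$ into $k$ labeled, possibly empty subsets is a coloring $X:V\to K$. Following Chopra and Rao [7], we encode it by a 0/1 vector $(x,y)$, where $x_{va}=1$ if node $v$ has color $a$, and $y_e=1$ if edge $e$ is not cut. We minimize

$$f(x,y)=\sum_{v\in V}\sum_{a\in K}c_{va}x_{va}+\sum_{e\in E}w_e(1-y_e),\qquad c,w\ge 0, \tag{1}$$

and denote the minimum by $OPT$. This form of the graph partition problem is also called uniform metric labeling or Potts energy minimization. It contains *multiway cut*, in which $k$ terminals must receive distinct prescribed colors. Multiway cut is NP-hard on planar graphs when $k$ is part of the input [11].

Chopra and Shim [8] gave an extended graph formulation, proved that it is tight on trees, and observed that a cycle destroys tightness. Their formulation is level 2 of the Sherali–Adams hierarchy [20], which we recall in Section 2. Level $r$ has size $(nk)^{O(r)}$, and we denote its optimal value by $LP_r$. Kleinberg and Tardos [16] proved that $OPT\le 2LP_2$. For multiway cut, level 2 is equivalent to the relaxation of Călinescu, Karloff and Rabani [4]. Level $r$ is exact on graphs of treewidth less than $r$ [21].

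On graphs excluding a minor, constant levels are known to approximate independent set and maximum constraint satisfaction problems [18, 19]. Those arguments lose a small fraction of the *total* weight. This gives no guarantee for (1), where $OPT$ can be an arbitrarily small fraction of the total. Bateni, Hajiaghayi, Klein and Mathieu [2] gave an approximation scheme for planar multiway cut, and Cohen-Addad, Gupta, Klein and Li [9] gave a quasi-polynomial linear program that approximates planar sparsest cut. Both constructions depend on the weights. Relative error per edge is available from random embeddings into graphs of small treewidth [10, 17], but there the treewidth must grow with $n$ [5].

In this paper we show that a constant level suffices. We say that the node costs have *width at most $\ell$* if every node $v$ has a set of at most $\ell$ colors outside which $c_{va}=\max_{a'}c_{va'}$. Arbitrary node costs have width at most $k$. Multiway cut has width at most 1 for every $k$, since we may give each terminal the same large cost for all wrong colors.

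**Theorem 1.** *For all integers $h\ge2$, $\ell\ge1$ and every $\varepsilon>0$ there is $r=r(h,\ell,\varepsilon)$ such that*

$$OPT\le(1+\varepsilon)\,LP_r$$

*for every $K_h$-minor-free graph, every $k$, all nonnegative edge weights, and all nonnegative node costs of width at most $\ell$.*

To our knowledge, no polynomial size formulation independent of the weights was known to have this property, even for multiway cut on planar graphs. The level given by our proof is very large. We do not know whether it can be made independent of $\ell$.

Edges that we would prefer to cut can be included, with an additive error on those edges only.

**Corollary 2.** *For all $h,\ell,\varepsilon$ there is $r$ with the following property. Under the assumptions of Theorem 1, add $\sum_e\bar w_ey_e$ to (1), where $\bar w\ge0$. Then $OPT\le(1+\varepsilon)LP_r+\varepsilon\sum_e\bar w_e$.*

The additive term cannot be dropped unless P = NP, since the linear program would then decide whether a planar graph is 3-colorable. The assumption on the graphs cannot be dropped either.

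**Proposition 3.** *Suppose that a class of graphs has, for every $h$, a member with a $K_h$ minor. Then for $k=3$ and every $r\ge2$, the supremum of $OPT/LP_r$ over the class and over the objectives (1) is at least $7/6$.*

Section 2 describes the formulation. Section 3 deduces Theorem 1 and Corollary 2 from the fact that a solution can be made nearly integral at little cost. Section 4 proves this fact for graphs excluding a minor. Section 5 proves Proposition 3.

## 2 Higher levels of the extended graph formulation

A *solution of level $r$* is a family $\mu$ of probability distributions $\mu_S$ on $K^S$, one for every $S\subseteq V$ with $|S|\le r$, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. These are linear constraints that depend only on $V$ and $k$. For an event involving the colors of at most $r$ nodes, we write $\mu(\cdot)$ for its probability. We set

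$$x_{va}=\mu(X_v=a),\qquad y_{uv}=\mu(X_u=X_v),\qquad d(u,v)=\mu(X_u\ne X_v),$$

and $f(\mu)=f(x,y)$. Then $LP_r$ is the minimum of $f(\mu)$ over solutions of level $r$. At level 2, the distributions on the edges are the variables of [8], and nonadjacent pairs can be given product distributions.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. For $r\ge3$, the function $d$ satisfies the triangle inequality. Moreover,

$$\tfrac12\|x_u-x_v\|\le d(u,v). \tag{2}$$

On an edge, (2) is the system of generalized arc inequalities of [8].

We use three operations on solutions.

- Conditioning a solution of level $r+t$ on the colors of at most $t$ nodes gives a solution of level $r$.
- The product of solutions of level $r$ on disjoint node sets is a solution of level $r$ on their union.
- Applying a map $K\to K$ at each node preserves the level.

## 3 The formulation is nearly tight if its solutions can be made nearly integral

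The structure of the graph enters only through the following theorem, which we prove in Section 4.

**Theorem 4.** *For all $h,\ell$ and $0<\gamma\le1$ there is $t$ with the following property. Let $G$ be $K_h$-minor-free, let $f$ be an objective (1) with node costs of width at most $\ell$, and let $\mu$ have level $r+t$, where $r\ge3$. Then there is a random pair $(\nu,\sigma)$, consisting of a solution $\nu$ of level $r$ and a coloring $\sigma$, such that*

$$\mathbb E f(\nu)\le(1+\gamma)f(\mu),\qquad \mathbb E\,\nu(X_v\ne\sigma_v)\le\gamma,\qquad \Pr(\sigma_u=\sigma_v)\le y_{uv}+\gamma$$

*for all nodes $v$ and edges $uv$.*

The coloring $\sigma$ need not be cheap, because the nodes where it differs from $\nu$ may carry heavy edges. Instead of returning $\sigma$, we penalize departures from it and apply the theorem again. Suitable penalties close nearly half of the distance between a certain lower bound and $OPT$, whatever $\sigma$ is.

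### 3.1 A lower bound from partial colorings

For penalties $b_{va}\ge0$, let

$$f_b(x,y)=f(x,y)+\sum_{v,a}b_{va}(1-x_{va}).$$

On solutions, this is again an objective of the form (1). Let $\mathcal D$ be the set of vectors $g=(g_v)_{v\in V}$ with $g_v\in\mathbb R_+^K$ and $\|g_v\|\le1$. With $e_a$ denoting a unit vector, define

$$F_b(g)=\sum_{v,a}c_{va}g_{va}+\frac12\sum_{uv\in E}w_{uv}\|g_u-g_v\|+\frac12\sum_{v,a}b_{va}\|g_v-e_a\|,\qquad I_b=\min_{g\in\mathcal D}F_b(g).$$

Thus nodes may stay uncolored. This is a version of the isolating cut bound [11] and of the $k$-submodular relaxation [14]. By (2), every solution $\mu$ satisfies

$$0\le I_b\le F_b(x)\le f_b(\mu). \tag{3}$$

We round with exponential clocks, as analyzed by Buchbinder, Naor and Schwartz [3]. Let $\xi_a$, $a\in K$, be independent exponential variables of mean one. For nonzero $p\in\mathbb R_+^K$, let $\chi(p)$ be the color minimizing $\xi_a/p_a$. Then $\Pr(\chi(p)=a)=p_a/\|p\|$. Write $p^2$ for the coordinatewise square.

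**Lemma 5.** *Let $0<\delta<1$, and let $p,q\in\mathbb R_+^K$ have norms in $[1-\delta,1]$. Then*

$$\Pr(\chi(p)\ne\chi(q))+\tfrac12\|p^2-q^2\|\le(1-\delta)^{-2}\|p-q\|.$$

*Proof.* We can pass from $p$ to $q$ by finitely many moves, each taking one coordinate toward its final value, while the norm stays in $[1-\delta,1]$. To do so, alternately make as many increases and as many decreases as this interval permits. Along such a sequence the left side is subadditive and the right side is additive. We may therefore assume that $q=p+\Delta e_a$ with $\Delta>0$.

In this case the chosen color can change only by becoming $a$. Hence

$$\Pr(\chi(p)\ne\chi(q))=\frac{q_a}{\|q\|}-\frac{p_a}{\|p\|}=\frac{\Delta(\|q\|-q_a)}{\|p\|\,\|q\|}\le\frac{\Delta(1-q_a)}{(1-\delta)^2}.$$

Adding $\frac12(q_a^2-p_a^2)\le\Delta q_a$ gives the result. □

**Lemma 6.** *Let $0<\delta<1$, let $b\ge0$, and let $\mu$ be a solution of level at least 2. There are numbers $M_v\ge0$ with $\sum_vM_v\le2f_b(\mu)/\delta$ such that the following holds for every coloring $\sigma$. If $b'$ is obtained by adding $M_v$ to $b_{v\sigma_v}$ for each $v$, then*

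$$I_{b'}\ge(1-\delta)^2\,\frac{OPT+I_b}{2}.$$

*Proof.* Let $g\in\mathcal D$ satisfy $\|g_v\|\ge1-\delta$ for all $v$, and let $X_v=\chi(g_v)$, using the same clocks at all nodes. Apply Lemma 5 to the pairs $(g_u,g_v)$ and $(g_v,e_a)$. For the node costs, use $\Pr(X_v=a)+g_{va}^2\le2(1-\delta)^{-2}g_{va}$. Since $f_b\ge f$ and $g^2\in\mathcal D$, we obtain

$$OPT+I_b\le\mathbb E f_b(X)+F_b(g^2)\le2(1-\delta)^{-2}F_b(g).$$

The minimum $J$ of $F_b$ over these vectors $g$ is therefore at least $(1-\delta)^2(OPT+I_b)/2$. By linear programming duality, there are multipliers $M_v/2\ge0$ such that

$$F_b(g)+\frac12\sum_vM_v(1-\delta-\|g_v\|)\ge J\qquad\text{for all }g\in\mathcal D. \tag{4}$$

Taking $g=x$ and using (3) gives $\delta\sum_vM_v\le2f_b(\mu)$. Finally, $\|g_v-e_{\sigma_v}\|\ge1-\|g_v\|$, so (4) gives $F_{b'}(g)\ge J$ for all $g\in\mathcal D$. □

### 3.2 Proof of Theorem 1

Assume $\varepsilon\le1$. Let $\delta=\varepsilon/12$ and $m=\lceil\log_2(1/\delta)\rceil$, and choose $\gamma>0$ with $(1+3\gamma/\delta)^m\le1+\delta$. Take $t$ from Theorem 4 for $h$, $\ell+m$ and $\gamma$. We show that $r=3+mt$ suffices.

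Let $\mu_0$ be an optimal solution of level $r$ and let $b_0=0$. For $j<m$, suppose that we have penalties $b_j$ and a solution $\mu_j$ of level $3+(m-j)t$. Take $M$ from Lemma 6, and apply Theorem 4 to $f_{b_j}$ and $\mu_j$. Some outcome $(\mu_{j+1},\sigma)$ satisfies

$$f_{b_j}(\mu_{j+1})+\sum_vM_v\,\mu_{j+1}(X_v\ne\sigma_v)\le(1+\gamma)f_{b_j}(\mu_j)+\gamma\sum_vM_v\le(1+3\gamma/\delta)f_{b_j}(\mu_j).$$

Let $b_{j+1}$ be the vector $b'$ of Lemma 6 for this $\sigma$. The left side above is then $f_{b_{j+1}}(\mu_{j+1})$. Each round increases the width by at most one, so Theorem 4 applies in every round.

By Lemma 6 and induction, $I_{b_j}\ge(1-4\delta-2^{-j})OPT$. Together with (3), this gives

$$(1-5\delta)OPT\le I_{b_m}\le f_{b_m}(\mu_m)\le(1+\delta)LP_r.$$

Since $(1+\delta)/(1-5\delta)\le1+\varepsilon$, the theorem follows. □

### 3.3 Proof of Corollary 2

Assume $\varepsilon\le1$, and let $\gamma=\varepsilon/6$ and $N=\sum_e\bar w_e$. Let $\mu$ be optimal for $f+\bar w\cdot y$, at a level high enough that Theorem 4 leaves level at least $r(h,\ell+1,\gamma)$. Apply that theorem to $f$ and $\mu$. Put $b_{v\sigma_v}=\sum_{u:uv\in E}\bar w_{uv}$, with all other penalties zero. Some outcome satisfies

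$$f_b(\nu)+\bar w\cdot y(\sigma)\le(1+\gamma)LP_r+3\gamma N.$$

By Theorem 1, some coloring $X$ has $f_b(X)\le(1+\gamma)f_b(\nu)$. If $X$ and $\sigma$ treat an edge differently, then they differ at one of its ends. Hence

$$f(X)+\bar w\cdot y(X)\le f_b(X)+\bar w\cdot y(\sigma)\le(1+\gamma)^2LP_r+3\gamma(1+\gamma)N,$$

which is at most $(1+\varepsilon)LP_r+\varepsilon N$. □

## 4 Solutions can be made nearly integral when a minor is excluded

We first prove a version of Theorem 4 that ignores the node costs. They are restored in Section 4.4.

**Proposition 7.** *For all $h$, $0<\varepsilon\le1/10$ and $\eta>0$ there is $t$ with the following property. If $G$ is $K_h$-minor-free and $\mu$ has level $r+t$, where $r\ge3$, then there is a random pair $(\nu,\sigma)$, consisting of a solution of level $r$ and a coloring, such that*

*(a) $\mathbb E\,\nu(X_u\ne X_v)\le(1+6\varepsilon)d(u,v)$ and $\Pr(\sigma_u=\sigma_v)\le y_{uv}+\varepsilon+2\eta$ for every edge $uv$;*

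*(b) $\mathbb E\,\nu(X_v\ne\sigma_v)\le\eta$ and $\mathbb E\,\nu(X_v\in S)\le\mu(X_v\in S)+\eta$ for every node $v$ and every $S\subseteq K$.*

We regard $d(u,v)$ as the length of the edge $uv$. If a part of the graph is covered by a bounded number of small balls, we can condition on their centers. This fails where the graph branches like a tree. There we copy the color of a center to an annulus around it. Copying lengthens the edges on the rim and shrinks the edges inside the annulus to zero. We choose the radii so that these effects nearly cancel.

Fix the constants

$$\Theta=(21h^2/\varepsilon)^{1/\varepsilon},\qquad\Lambda=12e^{1/\varepsilon}\Theta/\varepsilon,\qquad s=\eta\Lambda^{-h^2}.$$

### 4.1 Blocks and necks

We use two known results.

**(F1)** For every $h$ there is $C_h$ with the following property. For every $s>0$, a $K_h$-minor-free graph with nonnegative edge lengths has a random partition into connected clusters, each inducing a subgraph of diameter at most $s$. An edge of length $d$ joins different clusters with probability at most $C_hd/s$. This is the strong diameter form [1] of the theorem of Klein, Plotkin and Rao [15].

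**(F2)** For every $h$ and $\zeta>0$ there is $D$ with the following property. A $K_h$-minor-free graph has a random node set, containing each node with probability at most $\zeta$, whose removal leaves treedepth at most $D$. This is due to Dvořák and Sereni [13], building on DeVos et al. [12].

Apply (F1) to $G$ and choose a node in each cluster as its *center*. Contract the clusters and apply (F2) with $\zeta=\varepsilon s/(2C_h)$. Discard every edge of $G$ that joins two different clusters, at least one of which is selected. Then

$$\Pr(uv\text{ is discarded})\le\varepsilon\,d(u,v). \tag{5}$$

Fix the outcome of these choices. Let $G'$ be the graph of retained edges and let $\operatorname{dist}$ be its shortest path distance. By the triangle inequality, $d\le\operatorname{dist}$.

By the treedepth bound, there is a rooted forest on the clusters with at most $D$ clusters on each root-to-leaf path. Of any two clusters adjacent in $G'$, one is an ancestor of the other. We may take every subtree to induce a connected subgraph of $G'$.

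Call a cluster *heavy* if its subtree is adjacent to at least $h$ clusters outside the subtree. Those clusters are its ancestors. A cluster has fewer than $h2^D$ heavy children. Otherwise $h$ of their subtrees would have the same outside neighbors, giving a $K_{h,h}$ minor and hence a $K_h$ minor.

Merge every heavy cluster with its parent, and call the resulting sets of clusters *blocks*. The blocks form a rooted forest, and each contains at most $(h2^D)^D$ clusters. For a block $B$, we use the following notation.

- $B^-$ is its parent, if it has one.
- $A(B)$ is the set of nodes in $B$ and its descendants.
- $Z(B)$ is the set of centers in $B$ and its ancestors. Its size is at most $t:=D(h2^D)^D$.
- The *necks* of $B$ are the clusters outside $A(B)$ that are adjacent to $A(B)$ in $G'$. There are fewer than $h$ of them.

There are fewer than $h^2$ distances between centers of necks of $B$. We can therefore choose a *scale* $\rho\in\{s,\Lambda s,\dots,\Lambda^{h^2-1}s\}$ for $B$ such that none of them lies in $(\rho,\Lambda\rho]$. The necks then fall into *classes*. Centers in one class are within $\rho$ of each other, and centers in different classes are more than $\Lambda\rho$ apart. For this block, put

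$$\beta_0=4e^{1/\varepsilon}\rho,\qquad\beta_1=\Theta\beta_0,\qquad\text{so that}\quad\Lambda\rho=3\beta_1/\varepsilon\le\eta.$$

### 4.2 Construction of the solution

Each block has two random radii $\alpha\le\beta$, all drawn independently. The inner radius $\alpha$ has density $\varepsilon/m$ at $m\in[4\rho,\beta_0]$. The outer radius $\beta\in[\beta_0,\beta_1]$ is defined by

$$\Pr(\beta\ge m)=\frac{\max\{T(m)-q,0\}}{1-q},\qquad T(m)=\min\{1,(\beta_0/m)^{1+\varepsilon}\},\qquad q=\Theta^{-1-\varepsilon}.$$

We now *place* every node, either by putting it in a *piece* $P(B)$ or by *tying* it to a center. We process the blocks from the roots down, performing two steps at each block $B$.

**Step 1:** Skip this step if $B$ is a root. Call a neck of $B$ *exposed* if it contains a node placed in Step 2 at $B^-$. From each class that has an exposed neck, choose one, and call its center *active* at $B$. Put in $P(B^-)$ every unplaced node of $A(B)$ within distance $\alpha$ of an active center. Tie every other unplaced node of $A(B)$ within distance $\beta$ of an active center to that center.

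**Step 2:** Put in $P(B)$ all unplaced nodes of the clusters of $B$.

The centers active at $B$ belong to $B^-$. They are more than $2\beta_1$ apart, so Step 1 is well defined.

Next we draw auxiliary colors $Y_z$ for the centers, again from the roots down. The colors of the centers in a block are drawn from $\mu$, conditioned on the colors drawn for its ancestors. Thus $Y$ has distribution $\mu_{Z(B)}$ on each set $Z(B)$.

Given $Y$, let $\nu$ be the product of the following solutions. A node tied to $z$ has the fixed color $Y_z$. On $P(B)$ we use $\mu$ conditioned on $X_z=Y_z$ for all $z\in Z(B)$. Then $\nu$ has level $r$.

If $v\in P(B)$, let $\pi(v)=v$ and call $B$ the *home* of $v$. If $v$ is tied to $z$, let $\pi(v)=z$ and call the block containing $z$ the home of $v$. Averaged over $Y$, the color of $v$ has distribution $x_{\pi(v)}$. Moreover, if $v$ has home $B$, then

$$\mathbb E_Y\,\nu(X_v\ne Y_z)=d(\pi(v),z)\le\operatorname{dist}(\pi(v),z)\qquad\text{for all }z\in Z(B). \tag{6}$$

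Finally, let $\phi(v)$ be the active center that placed $v$ in Step 1, or the center of its cluster if $v$ was placed in Step 2. Set $\sigma_v=Y_{\phi(v)}$. The center $\phi(v)$ lies in the home of $v$, and $\operatorname{dist}(v,\phi(v))\le\eta$. Since $\pi(v)$ is either $v$ or $\phi(v)$, part (b) of Proposition 7 follows.

For a retained edge $uv$, both $\phi(u)$ and $\phi(v)$ lie in $Z(B)$, where $B$ is the lower of the blocks containing $u$ and $v$. Therefore

$$\Pr\nolimits_Y(\sigma_u=\sigma_v)=1-d(\phi(u),\phi(v))\le y_{uv}+2\eta.$$

With (5), this proves the second inequality in (a).

### 4.3 The probability of cutting an edge

As in [1], we need to bound the number of random balls that can reach a given node.

**Lemma 8.** *The following hold for every choice of the radii.*

*(i) If $z$ is active at $B$, and $v$ is tied in Step 1 at $B$ or at a descendant of $B$, then $\operatorname{dist}(z,\pi(v))\le(1+\varepsilon)\operatorname{dist}(z,v)$.*

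*(ii) For each node $v$, there are at most $3h^2\Theta$ blocks $B$ such that $v\in A(B)$ and some center active at $B$ is within that block's radius $\beta_1$ of $v$.*

*Proof.* Let $z'$ be active at a block $B'$ with parameters $\rho,\beta_0,\beta_1$. Let $v\in A(B')$ satisfy $\operatorname{dist}(z',v)\le\beta_1$, and let $z\notin A(B')$. We claim that

$$\operatorname{dist}(z,v)\ge\beta_1/\varepsilon\qquad\text{or}\qquad\operatorname{dist}(z,z')+\operatorname{dist}(z',v)\le\operatorname{dist}(z,v)+4\rho. \tag{7}$$

A shortest path from $z$ to $v$ meets a neck of $B'$. If this neck is in the class of $z'$, the path passes within $\rho+s\le2\rho$ of $z'$, which gives the second inequality. Otherwise the path has length at least $\Lambda\rho-s-\beta_1\ge\beta_1/\varepsilon$.

For (i), apply (7) at the block where $v$ is tied, with $z'=\pi(v)$. In the first case, $\operatorname{dist}(z',v)\le\varepsilon\operatorname{dist}(z,v)$. In the second case, $\operatorname{dist}(z',v)>\alpha\ge4\rho$ gives $\operatorname{dist}(z,z')\le\operatorname{dist}(z,v)$.

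For (ii), the blocks in question lie on one path from a root. Take two of them with the same scale, say $B$ above $B'$, with corresponding centers $z$ and $z'$. The cluster of $z'$ is exposed, so it contains a node of $A(B)$ left unplaced by Step 1 at $B$. Hence $\operatorname{dist}(z,z')\ge\beta_0-\rho$. Since $\operatorname{dist}(z,v)\le\beta_1$, the second case of (7) holds, and

$$\operatorname{dist}(z',v)\le\operatorname{dist}(z,v)-\beta_0+5\rho\le\operatorname{dist}(z,v)-\beta_0/2.$$

Thus each of the $h^2$ scales occurs at most $2\Theta+1\le3\Theta$ times. □

**Lemma 9.** *For every retained edge $uv$, averaging over the radii and $Y$ gives $\mathbb E\,\nu(X_u\ne X_v)\le(1+5\varepsilon)d(u,v)$.*

*Proof.* Write $d=d(u,v)$ and $\lambda=\mathbb E_Y\,\nu(X_u\ne X_v)$. Follow the steps along the path from the root to the lower of the blocks containing $u$ and $v$. Say that the edge is *settled* at the first step of either of two kinds: a Step 2 that places both ends, or a Step 1 after which some end has been placed. Exactly one step settles the edge. If it is a Step 2, both ends lie in one piece and $\lambda=d$.

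Condition on the history up to a Step 1, at a block $B$, before which the edge is unsettled. Every unplaced end lies in $A(B)$. An end that is already placed was placed by the preceding Step 2. It then lies in $P(B^-)$ and in an exposed neck, so it is within $2\rho\le\alpha$ of an active center. In all cases, therefore:

- the step settles the edge exactly when an end is within $\beta$ of an active center;
- an end within $\alpha$ of an active center lies in $P(B^-)$ after the step;
- any other end within $\beta$ of an active center is tied to that center.

Call the step *near* if an end is within $\beta_1$ of an active center. A step that is not near cannot settle the edge. For a near step, let $p$ be the conditional probability that it does. We show that

$$\mathbb E\big[\lambda\cdot\mathbf 1\{\text{the step settles }uv\}\mid\text{history}\big]\le\big((1+4\varepsilon)p+3q\big)d. \tag{8}$$

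Suppose that the step settles the edge, and let $z$ be an active center within $\beta$ of an end. The home of each end is $B^-$ or a descendant of it. By (6),

$$\lambda\le\operatorname{dist}(z,\pi(u))+\operatorname{dist}(z,\pi(v)). \tag{9}$$

If $d\ge\beta_1/\varepsilon$, then (9) and Lemma 8(i) give $\lambda\le\beta_1+(1+\varepsilon)(\beta_1+d)\le(1+4\varepsilon)d$, and (8) follows.

Now suppose $d<\beta_1/\varepsilon$. Active centers are more than $3\beta_1/\varepsilon$ apart, so only one of them, $z$, is within $\beta_1$ of an end. Let $m_1\le m_2$ be the distances of the two ends from $z$. Then $m_2-m_1\le d$ and $p=\Pr(\beta\ge m_1)$. If $m_2\le\alpha$, both ends lie in one piece and $\lambda=d$. In every other outcome that settles the edge, (9) and Lemma 8(i) give

$$\lambda\le m_1\mathbf 1\{m_1\le\alpha<m_2\}+(1+\varepsilon)m_2\mathbf 1\{m_1\le\beta<m_2\}. \tag{10}$$

By the density of $\alpha$, the first term has expectation at most $\varepsilon d$. It vanishes unless $m_1\le\beta_0$, in which case $p=1$. Its expectation is thus at most $\varepsilon pd$.

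If $m_2\le\beta_0$, then $p=1$ and the second term of (10) vanishes. The left side of (8) is then at most $(1+\varepsilon)d$.

If $m_2>\beta_0$, then $m_2\le\alpha$ is impossible. The function $m^{1+\varepsilon}T(m)$ is nondecreasing, so Bernoulli's inequality gives

$$T(m_2)\ge\Big(\frac{m_1}{m_2}\Big)^{1+\varepsilon}T(m_1)\ge\Big(1-(1+\varepsilon)\frac{m_2-m_1}{m_2}\Big)T(m_1).$$

Consequently,

$$m_2\Pr(m_1\le\beta<m_2)\le m_2\,\frac{T(m_1)-T(m_2)}{1-q}\le(1+\varepsilon)d\,\frac{T(m_1)}{1-q}\le(1+\varepsilon)(p+2q)d.$$

The left side of (8) is at most $\varepsilon pd+(1+\varepsilon)^2(p+2q)d$. This proves (8).

By Lemma 8(ii), at most $6h^2\Theta$ near steps begin with both ends unplaced. At most one more begins with one end placed and the edge unsettled. Summing over all steps gives

$$\mathbb E\lambda\le(1+4\varepsilon+21h^2\Theta q)d=(1+5\varepsilon)d.\qquad\square$$

Lemma 9 and (5) prove the first inequality in (a). This completes the proof of Proposition 7.

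### 4.4 Node costs

An additive change of $\eta$ in the marginals can be expensive if a node receives a color that $\mu$ almost never gives it. We prove Theorem 4 by replacing such colors. Only this step uses the bound on the width.

Set

$$\varepsilon=\gamma/18,\qquad\kappa=\varepsilon e^{-1/\varepsilon},\qquad\theta_1=\kappa/(2\ell),\qquad\eta=\kappa\theta_1.$$

Take $(\nu,\sigma)$ from Proposition 7, and let $\bar x_{va}=\mathbb E\,\nu(X_v=a)$. Fix a coloring $L$ with $f(L)\le2f(\mu)$. Such a coloring exists by (2) and Lemma 5, applied to $x$ with $\delta\to0$.

Independently of each other and of $(\nu,\sigma)$, draw $\theta\in[\theta_1e^{-1/\varepsilon},\theta_1]$ with density $\varepsilon/\theta$ and $\theta'\in[\kappa,\varepsilon]$ with density $\varepsilon/\theta'$. Both are at least $\eta/\varepsilon$. Define

$$\tau_v=\sum_a\min\{x_{va},\theta_1\},\qquad R_v=\begin{cases}\{a:x_{va}<\theta\}&\text{if }\tau_v<\theta',\\ \emptyset&\text{otherwise.}\end{cases}$$

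Obtain $\nu'$ from $\nu$ by replacing every color in $R_v$ by $L_v$ at each node $v$. Then $\nu'$ has level $r$. By Proposition 7(b),

$$\sum_{a\in R_v}\bar x_{va}\le2\theta'\le2\varepsilon,\qquad\text{and}\qquad\bar x_{va}\le2\theta\ \text{ for }a\in R_v. \tag{11}$$

In particular, $\mathbb E\,\nu'(X_v\ne\sigma_v)\le\eta+2\varepsilon\le\gamma$. The required bound on $\Pr(\sigma_u=\sigma_v)$ follows from Proposition 7(a). It remains to bound the cost.

For every node $v$, we claim that

$$\sum_{a\notin R_v}c_{va}\bar x_{va}\le(1+\varepsilon)\sum_ac_{va}x_{va}. \tag{12}$$

If $\tau_v<\theta'$, each $a\notin R_v$ has $x_{va}\ge\eta/\varepsilon$, and so $\bar x_{va}\le(1+\varepsilon)x_{va}$. Otherwise $\tau_v\ge\kappa$. By the width bound, the colors of maximum cost then have total probability at least $\tau_v-\ell\theta_1\ge\kappa/2\ge\eta/\varepsilon$ under $x_v$. Passing from $x_v$ to $\bar x_v$ adds at most $\eta\max_ac_{va}$ to the cost, so (12) holds again.

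An edge $uv$ whose ends have the same color $a$ can become cut in two ways. First, $a$ may be replaced at both ends while $L_u\ne L_v$. By (11), these edges and the new node costs together contribute at most $2\varepsilon f(L)$.

Second, $a$ may be replaced at only one end, say $a\in R_u\setminus R_v$. Then $x_{ua}<\theta\le x_{va}$ or $\tau_u<\theta'\le\tau_v$. By (11) and the densities of the thresholds, the total probability of this case, over all colors and both ends, is at most

$$2\varepsilon\|x_u-x_v\|+2\varepsilon|\tau_u-\tau_v|\le8\varepsilon\,d(u,v).$$

Combining these bounds with (12) and Proposition 7(a), we obtain

$$\mathbb Ef(\nu')\le(1+14\varepsilon)f(\mu)+2\varepsilon f(L)\le(1+\gamma)f(\mu).$$

The pair $(\nu',\sigma)$ proves Theorem 4. □

## 5 An excluded minor is necessary

We prove Proposition 3 using a theorem of Charikar, Makarychev and Makarychev [6]. For every $r$ and $\varepsilon>0$, there is a graph $H$ with $m$ edges whose maximum cut has at most $(\frac12+\varepsilon)m$ edges, while some two-color solution of level $2r$ cuts at least $(1-\varepsilon)m$ edges.

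Form $H'$ by replacing the edges of $H$ with one path $u,p,q,v$ of unit weight edges for every ordered pair $(u,v)$ of adjacent nodes. Allow the colors $\{1,2\}$ at the nodes of $H$, the colors $\{2,3\}$ at each $p$, and the colors $\{3,1\}$ at each $q$. Allowed colors cost zero and the others have a sufficiently large cost.

Given allowed colors at $u$ and $v$, the minimum number of cut edges on the path is 1 if $(X_u,X_v)=(2,1)$, and 2 otherwise. An edge of $H$ therefore contributes 3 if it is cut and 4 if it is not. Hence $OPT\ge(\frac72-\varepsilon)m$.

An optimal coloring of each path is a function of the colors of its two ends. The solution of level $2r$ on $H$ thus gives a solution of level $r$ on $H'$ with cost at most $(3+\varepsilon)m$.

Some graph $G$ in the class has $H'$ as a minor. Give sufficiently large weights to the edges inside its branch sets, and put the costs of each node of $H'$ on one node of its branch set. Give weight one to one edge representing each edge of $H'$, and set all other weights and costs to zero. Both bounds carry over to $G$. Letting $\varepsilon\to0$ gives the ratio $7/6$. □
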